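\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Cl}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the ODE characterization of regularized semi-discrete variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cances, Nenna, Omarov and Pass showed that the rescaled dual solutions of an entropic, semi-discrete transport problem with a penalized marginal form the unique solution of a Cauchy problem in the regularization parameter. We give a short proof of their theorem. When the optimality condition is rescaled before it is differentiated, it has no singularity at the initial time, and the ODE says exactly that its residual is constant. The implicit function theorem and the chain rule then suffice, with no a priori estimate, no singular limit and no use of the Cauchy--Lipschitz theorem. The proof needs only two continuous derivatives of the Legendre transform of the penalty, and it extends to the entropy penalty, whose transform is not strongly convex.
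\end{abstract}

\section{Introduction}\label{sec:intro}

In many applications of optimal transport only one marginal is prescribed, and the other is chosen by weighing the cost of transport against a penalty. This leads to problems of the form
\begin{equation}\label{eq:general}
 \inf_{\substack{\nu\in\mathcal P(Y)\\ \gamma\in\Gamma(\mu,\nu)}}\int_{X\times Y}c\dd\gamma+F(\nu)\ ,
\end{equation}
where $\Gamma(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. Time steps of Wasserstein gradient flows, Cournot--Nash equilibria and hedonic pricing models are examples; see \cite{CNOP} for references. When $Y$ is finite and an entropic term is added, the dual problem is smooth and finite dimensional, and its solution can be followed as the weight of the entropy varies.

For semi-discrete transport with both marginals fixed, Delalande \cite{Del} derived an ODE for this curve of solutions. Hiew, Nenna and Pass \cite[Theorem 3.2]{HNP} characterized the curve by a Cauchy problem in the discrete case, and Nenna, Omarov and Pass \cite[Theorem 3.1]{NOP} did so in the semi-discrete case. Both papers obtain uniqueness from the Cauchy--Lipschitz theorem.

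The corresponding result for \eqref{eq:general} is the main theorem of Cances, Nenna, Omarov and Pass \cite[Theorem 3.3]{CNOP}. Here the ODE for the dual solution $\psi(t)$ is singular at the initial time $t=0$, and the theorem concerns $z(t)=\psi(t)/t$. Their proof, the only earlier one we know of, has four stages. It bounds $\psi(t)/t$ uniformly, and applies the implicit function theorem for $t>0$. It then uses the bound to pass to the limit $t\to0$. Finally it solves the equation for $z'$ and applies the Cauchy--Lipschitz theorem on compact sets.

We show that the first, third and fourth stages can be dropped if the implicit function theorem is applied in the variable $z$. The substitution $z=\psi/t$ comes from \cite{CNOP}. Following the zeros of a map $H$ through the equation $\frac{\mathrm d}{\mathrm dt}H(z(t),t)=0$ is Davidenko's method \cite{Dav}, and the fact that solutions of this equation conserve $H$ is classical in numerical continuation \cite{OR,AG}. A related equivalence between a regularization path and an ODE, also for $\Cl^2$ data, is due to Zhu and Liu \cite[Theorem 1]{ZL} for $\ell_2$ regularization. Our observation is that the equation of \cite{CNOP} is Davidenko's equation for a map which is regular across $t=0$.

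\subsection*{Contributions}

\begin{enumerate}
\item \textbf{A short proof of well-posedness.} We prove \cite[Theorem 3.3]{CNOP} without any existence or uniqueness theorem for ODEs (Theorem~\ref{thm:main}). The proof gives regularity up to $t=0$. It also covers $F^*\in\Cl^2$, the hypothesis stated in \cite{CNOP}, whereas the Lipschitz bound used there relies on further smoothness of $F^*$.
\item \textbf{Complements.} A few more lines remove strong convexity (Proposition~\ref{prop:weak}), recover the limit at $t=1$ (Proposition~\ref{prop:limit}) and treat the unscaled penalty (Theorem~\ref{thm:unscaled}). None of these is used for the main theorem.
\end{enumerate}

\subsection*{Organization}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:ode} proves the main theorem and the first two complements, and Section~\ref{sec:unscaled} proves the third. Section~\ref{sec:examples} gives examples, one of which shows that the regularity we obtain is optimal.

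\section{Problem Statement and Preliminary Facts}\label{sec:prelim}

Fix a probability measure $\mu$ on $X\subseteq\R^n$, a finite set $Y=\{y_1,\dots,y_N\}$ with counting measure $\sigma$, and a cost for which the functions $c_i=c(\cdot,y_i)$ are bounded and measurable. This includes the setting of \cite{CNOP}, where $X$ is compact, $\mu$ has a bounded density, and $c$ is $\Cl^2$ and twisted. We write $u=\frac1N\mathbf 1\in\R^N$.

Let $F:\R^N\to\R\cup\{+\infty\}$ be lower semi-continuous, with Legendre transform $F^*(p)=\sup_\nu\{\langle p,\nu\rangle-F(\nu)\}$. We assume that $F^*\in\Cl^k(\R^N)$ for some $2\le k\le\infty$ and, as in \cite{CNOP}, that
\begin{equation}\label{eq:strong}
 D^2F^*\succeq mI\quad\text{for some }m>0\ .
\end{equation}
The regularized problem is
\begin{equation}\label{eq:primal}
 \boxed{\inf_{\substack{\nu\in\mathcal P(Y)\\ \gamma\in\Gamma(\mu,\nu)}}t\int_{X\times Y}c\dd\gamma+(1-t)\,\mathrm{Ent}(\gamma\,|\,\mu\otimes\sigma)+tF(\nu)\ ,}
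\end{equation}
where $\mathrm{Ent}$ is the relative entropy. The theorem concerns only its dual, which for $t\in(0,1)$ reads
\begin{equation}\label{eq:dual}
 \sup_{\psi\in\R^N}\Phi(\psi,t)\ ,\qquad \Phi(\psi,t):=\K(\psi,t)-(1-t)-tF^*\Big(-\frac\psi t\Big)\ ,
\end{equation}
with
\[
 \K(\psi,t):=-(1-t)\int_X\log\Big(\sum_{i=1}^Ne^{\frac{\psi_i-tc_i}{1-t}}\Big)\dd\mu\ .
\]
We need the following standard properties of $\K$.

\begin{lem}\label{lem:K}
The function $\K$ is $\Cl^\infty$ on $\R^N\times(-\infty,1)$ and concave in $\psi$, and $\nabla_\psi\K(0,0)=-u$.
\end{lem}

\begin{proof}
The integrand is a smooth function of $(\psi,t,c_1,\dots,c_N)$ and the $c_i$ are bounded, so we may differentiate under the integral any number of times. Concavity follows from the convexity of $a\mapsto\log\sum_ie^{a_i}$. Finally, $\K(\psi,0)=-\log\sum_ie^{\psi_i}$ has gradient $-u$ at $\psi=0$.
\end{proof}

To express the initial condition in terms of $F$, we use the Legendre reciprocity formula
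\begin{equation}\label{eq:legendre}
 \nabla F(\nabla F^*(p))=p\ ,\qquad p\in\R^N\ .
\end{equation}

\begin{rem}
Formula \eqref{eq:legendre}, also used in \cite{CNOP}, is usually stated for convex $F$. Here is a proof which does not assume convexity. Since $F^*$ is finite, $F$ is superlinear, so the supremum defining $F^*(p)$ is attained at some $\nu$. Then $p$ minimizes $F^*-\langle\cdot,\nu\rangle$, so $\nu=\nabla F^*(p)$ and
$F(\nabla F^*(p))=\langle p,\nabla F^*(p)\rangle-F^*(p)$.
As $D^2F^*$ is invertible, $\nabla F^*$ is a local diffeomorphism, and differentiating this identity gives \eqref{eq:legendre}.
\end{rem}

\section{The Governing ODE}\label{sec:ode}

Substituting $\psi=tv$ in the gradient $\nabla_\psi\Phi(\psi,t)=\nabla_\psi\K(\psi,t)+\nabla F^*(-\psi/t)$ gives
\begin{equation}\label{eq:H}
 H(v,t):=\nabla_\psi\K(tv,t)+\nabla F^*(-v)\ .
\end{equation}
No division by $t$ remains. By Lemma~\ref{lem:K}, this formula defines a $\Cl^{k-1}$ map on the open set $\R^N\times(-\infty,1)$, with
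\begin{equation}\label{eq:DH}
\begin{aligned}
 D_vH(v,t)&=tD^2_{\psi,\psi}\K(tv,t)-D^2F^*(-v)\ ,\\
 \partial_tH(v,t)&=D^2_{\psi,\psi}\K(tv,t)\,v+\partial_t\nabla_\psi\K(tv,t)\ .
\end{aligned}
\end{equation}
Here $\partial_t\nabla_\psi\K$ is the derivative of $\nabla_\psi\K$ in its second argument.

\begin{thm}\label{thm:main}
For each $t\in(0,1)$, problem \eqref{eq:dual} has a unique maximizer $\psi(t)$. The curve $z(t)=\psi(t)/t$ extends to a $\Cl^{k-1}$ curve on $[0,1)$, and it is the unique solution on $[0,1)$ of
\begin{equation}\label{eq:cauchy}
 \boxed{\begin{cases}
 \big[tD^2_{\psi,\psi}\K(tz,t)-D^2F^*(-z)\big]z'+D^2_{\psi,\psi}\K(tz,t)\,z+\partial_t\nabla_\psi\K(tz,t)=0\ ,\\[3pt]
 z(0)=-\nabla F(\tfrac1N\mathbf 1)\ .
 \end{cases}}
\end{equation}
Uniqueness holds on every interval $[0,T)$ with $0<T\le1$, among continuous curves which have this initial value and are differentiable solutions of the equation on $(0,T)$.
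\end{thm}

\begin{proof}
Set $z(0):=-\nabla F(u)$.

\emph{Step 1: for each $t\in[0,1)$, the map $H(\cdot,t)$ has exactly one zero, namely $z(t)$.} A differentiable, strongly concave function on $\R^N$ has exactly one critical point, which is its maximizer. For $t>0$, apply this to $\Phi(\cdot,t)$ and recall that $H(v,t)=\nabla_\psi\Phi(tv,t)$. For $t=0$, apply it to $v\mapsto-\langle u,v\rangle-F^*(-v)$, whose gradient is $\nabla F^*(-v)-u=H(v,0)$. The zero is $-\nabla F(u)$ by \eqref{eq:legendre}.

\emph{Step 2: regularity.} Let $t_0\in[0,1)$. By \eqref{eq:DH} and the concavity of $\K(\cdot,t_0)$, the matrix $D_vH(z(t_0),t_0)$ is negative definite. The implicit function theorem gives a $\Cl^{k-1}$ curve $\zeta$, defined on an open interval around $t_0$, with $H(\zeta(t),t)=0$. By Step~1, $\zeta=z$ wherever both are defined. Hence $z\in\Cl^{k-1}([0,1))$.

\emph{Step 3: the Cauchy problem.} By \eqref{eq:DH} and the chain rule, a differentiable curve $w$ satisfies the equation in \eqref{eq:cauchy} if and only if
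\[
 \frac{\mathrm d}{\mathrm dt}H(w(t),t)=0\ .
\]
Thus $z$ is a solution. Conversely, if $w$ is a solution on $[0,T)$, then $H(w(t),t)$ is continuous on $[0,T)$ and has zero derivative on $(0,T)$. It therefore equals $H(z(0),0)=0$ throughout, and $w=z$ by Step~1.
\end{proof}

This proves \cite[Theorem 3.3]{CNOP}. That statement calls the trajectory smooth, and its proof takes $F^*$ to be smooth; this is the case $k=\infty$ above. For finite $k$, the class $\Cl^{k-1}$ cannot be improved (Section~\ref{sec:sharp}). The behavior at $t=0$ established in \cite[Lemma 3.1]{CNOP} is now a consequence of the theorem: $\psi(t)=tz(t)$ is $\Cl^{k-1}$ on $[0,1)$, with $\psi(0)=0$ and $\psi'(0)=-\nabla F(u)$.

We turn to the complements. In \cite{CNOP} the penalty is defined on $\R_+^N$. If it is extended by $+\infty$, then $F^*$ is nondecreasing in each variable, so \eqref{eq:strong} cannot hold on all of $\R^N$. One can either let $F$ be finite outside the orthant, as we did, or ask for strong convexity on bounded sets only. The next result covers the second reading. For convex $F$, its last hypothesis just says that the initial value $-\nabla F(u)$ exists.

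\begin{prop}\label{prop:weak}
Theorem~\ref{thm:main} remains true if \eqref{eq:strong} is replaced by the weaker assumption
\begin{equation}\label{eq:weak}
 D^2F^*(p)\succ0\ \text{ for all }p\in\R^N\ ,\qquad u\in\nabla F^*(\R^N)\ .
\end{equation}
\end{prop}

\begin{proof}
Positive definiteness suffices for everything above except the existence of the critical points in Step~1. For $t=0$, existence is now assumed: the strictly convex function $h(v):=\langle u,v\rangle+F^*(-v)$ has a minimizer $v_0$. Then $h-h(v_0)$ has a positive minimum on the unit sphere around $v_0$, so by convexity $h(v)\to+\infty$ as $|v|\to\infty$. Since $\log\sum_ie^{a_i}\ge\frac1N\sum_ia_i$, we have
\begin{equation}\label{eq:upper}
 \K(\psi,t)\le t\|c\|_\infty-\langle u,\psi\rangle\ ,\qquad t\in[0,1)\ .
\end{equation}
For $t\in(0,1)$ this gives $\Phi(tv,t)\le t\big(\|c\|_\infty-h(v)\big)$, so $\Phi(\cdot,t)$ attains its maximum.
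\end{proof}

The dual functional of the unregularized problem \eqref{eq:general} is
\[
 \Phi(v,1):=\int_X\min_i(c_i-v_i)\dd\mu-F^*(-v)\ .
\]
Under \eqref{eq:weak} it is continuous, strictly concave and bounded above by $\|c\|_\infty-h$. It therefore has compact superlevel sets and a unique maximizer $\psi(1)$, to which every maximizing sequence converges. The continuity result \cite[Lemma 3.2]{CNOP} follows by comparing values.

\begin{prop}\label{prop:limit}
Under \eqref{eq:weak}, both $z(t)$ and $\psi(t)$ tend to $\psi(1)$ as $t\to1^-$.
\end{prop}

\begin{proof}
The bounds $\max_ia_i\le\log\sum_ie^{a_i}\le\max_ia_i+\log N$ give, for all $v$,
\[
 \Phi(v,1)-\frac{1-t}{t}\log N\ \le\ \frac{\Phi(tv,t)+1-t}{t}\ \le\ \Phi(v,1)\ .
\]
Since $z(t)$ maximizes the middle term, $\Phi(z(t),1)\ge\Phi(\psi(1),1)-\frac{1-t}{t}\log N$. Hence $z(t)\to\psi(1)$, and the same holds for $\psi(t)=tz(t)$.
\end{proof}

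\section{Parameter-Independent Functional}\label{sec:unscaled}

If $tF(\nu)$ is replaced by $F(\nu)$ in \eqref{eq:primal}, the dual functional becomes
\[
 \Psi(\psi,t):=\K(\psi,t)-(1-t)-F^*(-\psi)\ .
\]
The same argument applies, and no rescaling is needed.

\begin{thm}\label{thm:unscaled}
Assume \eqref{eq:weak}. For each $t\in[0,1)$, the function $\Psi(\cdot,t)$ has a unique maximizer $\xi(t)$. The curve $\xi$ is $\Cl^{k-1}$ on $[0,1)$, tends to $\psi(1)$ as $t\to1^-$, and is the unique solution of
\begin{equation}\label{eq:cauchy2}
 \boxed{\begin{cases}
 D^2_{\psi,\psi}\Psi(\xi,t)\,\xi'+\partial_t\nabla_\psi\Psi(\xi,t)=0\ ,\\
 \xi(0)=\xi_0\ ,
 \end{cases}}
\end{equation}
where $\xi_0$ is the unique zero of $\nabla_\psi\Psi(\cdot,0)$.
\end{thm}

\begin{proof}
The Hessian of $\Psi(\cdot,t)$ is negative definite, and $\Psi(\cdot,t)\le\|c\|_\infty-h$ by \eqref{eq:upper}. So $\Psi(\cdot,t)$ has exactly one critical point, its maximizer $\xi(t)$. As in Step~2, the implicit function theorem applied to $\nabla_\psi\Psi$ shows that $\xi$ is $\Cl^{k-1}$. A curve $w$ solves \eqref{eq:cauchy2} exactly when $\nabla_\psi\Psi(w(t),t)$ is constant and vanishes at $t=0$, that is, when $w=\xi$. Finally,
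\[
 |\Psi(\cdot,t)-\Phi(\cdot,1)|\le(1-t)(1+\|c\|_\infty+\log N)\ ,
\]
so $\Phi(\xi(t),1)\to\max\Phi(\cdot,1)$ and $\xi(t)\to\psi(1)$.
\end{proof}

In \cite[Theorem 4.3]{CNOP} the initial value is written as $\log N\cdot\mathbf 1$. This equals $\xi_0$ precisely when $\nabla F^*(-\log N\cdot\mathbf 1)=u$, which holds for the entropy below but not for every penalty.

\section{Examples}\label{sec:examples}

\subsection{Quadratic and entropy penalties}

For $F(\nu)=\frac12|\nu|^2$ on $\R^N$, assumption \eqref{eq:strong} holds with $m=1$, and $z(0)=\xi_0=-u$.

Next let $F(\nu)=\sum_i(\nu_i\log\nu_i-\nu_i)$ on $\R^N_+$, and $F=+\infty$ elsewhere. On probability vectors this is, up to a constant, the penalty in the first two numerical examples of \cite{CNOP}. Its transform $F^*(p)=\sum_ie^{p_i}$ fails \eqref{eq:strong} but satisfies \eqref{eq:weak}. Proposition~\ref{prop:weak} and Theorem~\ref{thm:unscaled} therefore apply with $k=\infty$ and $z(0)=\xi_0=\log N\cdot\mathbf 1$.

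\subsection{Optimality of the regularity}\label{sec:sharp}

Let $2\le k<\infty$, let $g$ be a $(k-2)$-fold primitive of a continuous, nowhere differentiable function on $\R$, and choose $f$ with $f''=1+e^g$. Then $f$ is strongly convex and $\Cl^k$, and it is $\Cl^{k+1}$ on no interval. Take
\[
 F^*(p)=f(p_1)+f(p_2)\ ,\quad X=[0,1]\ ,\quad (y_1,y_2)=(0,2)\ ,\quad c(x,y)=|x-y|^2\ ,
\]
with $\mu$ the Lebesgue measure. The first component of $H(z(t),t)=0$ reads
\[
 f'(-z_1(t))=\nu_1(t):=\int_0^1\Big(1+e^{\frac{t}{1-t}(z_2(t)-z_1(t)-4+4x)}\Big)^{-1}\dd x\ .
\]
Since $z_1(0)=z_2(0)$, we find $\nu_1'(0)=\frac12$, so $z_1'$ does not vanish on some interval $(0,\delta)$. If $z$ were $\Cl^k$ there, then $f'=\nu_1\circ(-z_1)^{-1}$ would be $\Cl^k$ on an interval, a contradiction. Thus $\Cl^{k-1}$ in Theorem~\ref{thm:main} cannot be replaced by $\Cl^k$, even on $(0,1)$.

\end{document}
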